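# Spacing, Not Dataset Size, Sets the Polar Copying Clock of Very Wide Lazy Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping protects diffusion models because copying starts later when the training set is larger. Wang, Wang and Cai (2026) showed, in an aligned readout model, that polar (Muon) updates shorten this delay. We prove that in a very wide hidden layer the delay is bounded by the spacing of the data, whatever their number. We study a two-hidden-layer ReLU denoiser linearized in its hidden matrix, with width exponential in the dimension $d$. Each noise level has its own matrix, and all are trained full-batch for a common time. For every $\Delta$-separated training set in the unit ball, polar flow makes an unconditional clipped DDPM sampler copy with probability $0.99$ after time $\widetilde O(d^6\Delta^{-2})$. The exponent of $\Delta$ is sharp: for $n$ samples from a density bounded above and below on a cube of fixed dimension $d\ge5$, copying starts at time $n^{2/d+o(1)}$. The effect is not a change of time scale. For a Gaussian on a hyperplane and polynomially small terminal noise, gradient flow generates accurately in total variation from polynomially many examples, while every polar checkpoint fails even with exponentially many.

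## 1 Introduction

A diffusion model that minimizes its training loss reproduces its training set. Useful models are checkpoints taken before that happens. Under gradient training, the time available for choosing one grows linearly with the number $n$ of examples (Bonnaire et al., 2025; Favero et al., 2025).

Wang et al. (2026) asked whether the geometry of the update changes this mechanism. For a readout whose target is aligned with the feature covariance, they obtained a polar memorization clock of order $\sqrt{n/r}$, where $r$ is the fluctuation rank. Their controller, Quality-Gated De-whitening (QGD), uses polar updates until quality is confirmed and then withdraws them. Copy-Budgeted Selection (CBS) releases a checkpoint from the resulting archive.

Three questions remain. First, a readout has rank at most $d$, so its clock still diverges with $n$. Muon is used on hidden matrices, whose rank grows with the width. What sets the clock when rank is no constraint? Second, their theory measures a projection of the weights, while their experiments measure generated samples. When does the sampler itself copy? Third, any window can be stretched by lowering the learning rate. Can polar updates eliminate the window?

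We answer these questions for a very wide hidden layer in the lazy regime, under the assumptions of Section 3 and without spectral alignment. Our contributions are:

- **A copying time free of dataset size.** For every separated training set in the unit ball, the unconditional sampler copies after a time polynomial in dimension and inverse spacing (Theorem 1). A polynomial step count holds with momentum, approximate orthogonalization and the nonlinear network at a large output multiplier (Proposition 3).
- **A sharp clock.** For densities bounded above and below on a cube in fixed dimension $d\ge5$, the nearest-neighbor copy rate passes from below $5\%$ to $1-o(1)$ at time $n^{2/d+o(1)}$ (Theorem 2).
- **An exponential separation.** For a degenerate Gaussian sampled to polynomially small noise, polar flow has no generalization window in total variation for any $n\le e^{cd}$. Gradient flow on the same model has one from polynomially many examples (Theorem 4).

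## 2 Related work

The closest analysis of generation in the lazy regime is Latourelle-Vigeant et al. (2026). For gradient flow with inner-product kernels and $n\asymp d$, they show that fitting the training objective does not imply copying, and that the empirical Bayes denoiser is reached only at super-polynomial times. Urfin et al. (2026) trace the learn-then-memorize order to the spectrum of the tangent kernel. These results explain why we work with the sampler directly. We do not verify their kernel hypotheses for our model, and prove our own gradient-flow comparison.

Muon (Jordan et al., 2024) has greater associative-memory capacity than SGD (Kim et al., 2026). It also weakens simplicity bias (Dragutinović et al., 2026) and memorizes earlier in fine-tuning experiments (Liu et al., 2026). Braun et al. (2026) study overfitting under spectral gradient descent. Vardi et al. (2022) showed that spectral-norm bounds alone do not control sample complexity at large width. None of these works bounds the copying time of a sampler.

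Our approximation argument borrows the covariant measurement used to estimate a pure quantum state (Hayashi, 1998; Harrow, 2013), which is also the Berezin–Toeplitz construction. The sampler estimate follows Benton et al. (2024), and the high-probability smoothness of a noised score is close to an estimate of Chen et al. (2023). We use the ReLU kernels of Cho and Saul (2009), their spectra from Bietti and Bach (2021), and the output scaling of Chizat et al. (2019).

## 3 Spacing determines the polar copying clock

**A Hidden-Layer Denoiser.** Let $\widehat P$ be the empirical law of $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$. For any law $P$, write $P_\sigma$ for the law of $X+\sigma Z$, where $X\sim P$ and $Z\sim\mathcal N(0,I)$. At noise level $\sigma$, the network input is $u=(y/\varsigma,1)$ with $\varsigma=1+\sigma\sqrt d$.

Let $F\in\mathbb R^{m\times(d+1)}$, $W^0\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{d\times m}$ have independent standard Gaussian entries. Define
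$$
\phi_m(u)=\sqrt{2/m}\,(Fu)_+,\qquad
\Psi_m(u)=\sqrt{2/m}\,\operatorname{diag}\big(\mathbf 1[W^0\phi_m(u)>0]\big)V^\top .
$$
Linearizing the network $\sqrt{2/m}\,V(W^0\phi_m)_+$ in its hidden matrix gives the noise predictor and loss
$$
f_W(y)=\Psi_m(u)^\top W\phi_m(u),\qquad
L(W)=\tfrac12\,\mathbb E_{X\sim\widehat P,\,Z}\|f_W(X+\sigma Z)-Z\|^2. \tag{1}
$$

**Polar Flow.** For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ the nuclear norm. A polar flow is a Lipschitz curve with $W_0=0$ such that, for almost every $t$,
$$
\|\dot W_t\|\le1,\qquad \langle\nabla L(W_t),\dot W_t\rangle=-\|\nabla L(W_t)\|_* . \tag{2}
$$
This is $\dot W=-\operatorname{polar}(\nabla L)$ with any convention at zero singular values. Solutions exist because the admissible velocities form an upper semicontinuous map with nonempty compact convex values. Our results cover all solutions.

**Sampler and Detector.** Set $\sigma_j^2=(1-h)^j/h$ for $0\le j\le N$. Each level has its own matrix, trained for the common time $t$, which gives a predictor $f_j$. The DDPM sampler (Ho et al., 2020) is
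$$
Y_0\sim\mathcal N(0,\sigma_0^2I),\qquad
Y_{j+1}=Y_j-h\sigma_j\operatorname{clip}f_j(Y_j)+\sqrt h\,\sigma_{j+1}Z_j, \tag{3}
$$
where the $Z_j$ are independent standard Gaussians and clip projects onto the ball of radius $h^{-1/2}$.

Let $Q_t$ be the law of $Y_N$. Following Yoon et al. (2023) and Wang et al. (2026), an output is flagged when its two smallest distances to the training set satisfy $d_1<d_2/3$. We write $\mathrm{copy}(t)$ for the probability of a flag under $Q_t$.

**Standing Assumptions.** Put $\ell=\log(1/(h\sigma_N^2))$, so that $Nh\le\ell$. Throughout, for a sufficiently large universal constant $C_0$,
$$
h\le\tfrac14,\qquad \sigma_N\le1,\qquad \delta:=\sqrt{hd\ell}\le\tfrac12,\qquad m\ge(h\sigma_N)^{-C_0d}. \tag{4}
$$
The constants $C,c>0$ are universal unless stated otherwise.

**Theorem 1 (A copying time free of dataset size).** *With probability at least $1-h$ over $(F,W^0,V)$, the following hold for every training set in the unit ball and every polar flow.*

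*(a) If $\sigma_k\le d^{-1/2}$ and $t\ge Ch^{-5}\sigma_k^{-2}$, then $\mathrm{TV}(\operatorname{law}Y_k,\widehat P_{\sigma_k})\le C\delta$.*

*(b) Let $0<\Delta\le2$ and $\sigma_N\le\sqrt h\,\Delta/20$. Suppose that all but a fraction $q$ of the training points are at distance at least $\Delta$ from every other training point. Then*
$$
\mathrm{copy}(t)\ge1-q-C\delta\qquad\text{for all }t\ge T_\Delta:=Ch^{-6}\Delta^{-2}.
$$

*(c) Both conclusions persist if, after the stated time, training continues by any rule that does not increase the losses.*

For a $\Delta$-separated set, take $h=c/(d\log(4d/\Delta))$ and stop at the first level below $\sqrt h\,\Delta/20$. Then $99\%$ of the outputs are copies after time $\widetilde O(d^6\Delta^{-2})$. The unit ball contains $\frac12$-separated sets of $2^d$ points, so this time can be polylogarithmic in $n$.

**Why Dataset Size Drops Out.** A hidden matrix sits between two feature maps, and both contain every tensor power of even degree. An operator of norm one acting on the $K$-th tensor power can evaluate any function bounded by one at resolution $\sqrt{d/K}$. For ReLU, the powers of degree at least $K$ carry joint weight at least $c/K$. Every bounded Lipschitz function is therefore cheap in spectral norm. The empirical noise predictor is such a function on most of its domain, with constants independent of $n$. Appendices A and B give the proof.

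Part (a) says that polar training resolves the data to scale about $t^{-1/2}$. For spread-out data, it does not resolve the individual points much sooner.

**Theorem 2 (The sharp clock).** *Fix $d\ge5$ and $\epsilon>0$. Draw the training points independently from a density supported on a cube inside the unit ball, and bounded above and below there by positive constants. Let $h=(\log n)^{-2}$ and $\sigma_N\asymp1/n$. With probability tending to one as $n\to\infty$, every polar flow satisfies*
$$
\sup_{t\le n^{2/d-\epsilon}}\mathrm{copy}(t)\le2^{-d}+o(1),\qquad
\inf_{t\ge n^{2/d+\epsilon}}\mathrm{copy}(t)\ge1-o(1).
$$

Here the width required by (4) is polynomial in $n$. Since $2^{-5}<0.05$, the theorem locates the crossing of the $5\%$ budget used by Wang et al. Its exponent $2/d$ is below both the linear law and the square-root readout law. The proof is in Appendix C.

**Finite Steps and the Nonlinear Network.** The upper bound does not depend on continuous time or exact linearization. Consider the network
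$$
f^\alpha_W(y)=\frac{\sqrt2\,\alpha}{m}\,V\Big[\big((W^0+\tfrac{\sqrt m}{\alpha}W)\phi_m(u)\big)_+-\big(W^0\phi_m(u)\big)_+\Big].
$$
Let $M_s$ be the heavy-ball or Nesterov buffer of its full-batch backpropagated gradients, with momentum $\beta\in[0,1)$. Starting from zero, update $W_{s+1}=W_s-\eta U_s$, where
$$
\|U_s\|\le1,\qquad \langle M_s,U_s\rangle\ge c_0\|M_s\|_* \quad\text{for some }c_0\in(0,1].
$$
Exact orthogonalization has $c_0=1$. After Frobenius normalization, $O(\log m)$ cubic Newton–Schulz iterations give $c_0=1/4$. Indeed, the singular values above $\|M_s\|_*/(2m)$ carry half the nuclear norm, and the iterations raise each of them to at least $1/2$.

**Proposition 3 (Muon steps).** *Fix a training set and sampler as in Theorem 1(b), and let $\alpha\ge(h\Delta)^{-C/c_0}$. There are a step size $\eta$ and a step count $S\le Ch^{-11-2/c_0}\Delta^{-4}/(1-\beta)$, both independent of $n$ and $m$, with the following property. With probability at least $1-3h$, checkpoint $S$ has copy rate at least $1-q-C\delta$.*

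## 4 Polar updates can remove the generalization window

A short window could be repaired by a smaller learning rate. The next result concerns the entire path, so no common change of time scale affects it.

**Theorem 4 (Exponential sample separation).** *Let $P=\mathcal N\big(0,\frac1{4d}\operatorname{diag}(1,\dots,1,0)\big)$, $h=d^{-2}$ and $\sigma_N\asymp d^{-40}$. Draw $n$ independent training points from $P$, where $2\le n\le e^{cd}$. With probability tending to one as $d\to\infty$, model (1) satisfies the following.*

*(a) Every polar flow has $\inf_{t\ge0}\mathrm{TV}(Q_t,P_{\sigma_N})\ge1-o(1)$. Moreover, $\mathrm{copy}(t)\ge1-o(1)$ for all $t\ge Cd^{12}$.*

*(b) If $n\ge d^{328}$, gradient flow from zero has $\mathrm{TV}(Q_t,P_{\sigma_N})=o(1)$ and $\mathrm{copy}(t)=o(1)$, uniformly over $d^{82}\le t\le n^{1/4}$.*

Polar flow resolves the individual examples before it resolves the hyperplane that contains them. Gradient flow learns the linear score first. Appendix D gives the proof; we have not optimized the powers of $d$.

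**Consequences for Gating and Selection.** The mixed flow underlying QGD never increases the training loss. By Theorem 1(c), a polar prefix of length $T_\Delta$ therefore makes copying permanent, whatever exposure is spent afterwards. In the setting of Theorem 4, a gate requiring total variation at most $1/2$ never opens, and no selection rule can find such a checkpoint in the polar archive. This is consistent with the guarantees of Wang et al.: their recovery result assumes alignment and a positive margin at the gate, and CBS may abstain.

## 5 Discussion and conclusion

In a very wide lazy hidden layer, additional data improve the bound on the polar copying time only by bringing training points closer together. In high dimension that takes exponentially many examples. A polar exposure can thus be far smaller than $n$, or even $\sqrt n$, and still make the sampler copy.

**Limitations.** The width in (4) is exponential in $d$, so the results describe the wide limit and do not predict onset times for practical networks. We use exact averages over data and noise. Minibatches, a fixed number of Newton–Schulz iterations and feature learning are not covered. Theorems 2 and 4 concern the linearized model with a common training time across noise levels. Theorem 4 measures quality in total variation at small terminal noise, and does not exclude a window for coarser metrics such as FID.

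# APPENDIX

## A Limit features and approximation in spectral norm

**Setup.** The ReLU kernels are
$$
\kappa_0(\rho)=\tfrac12+\tfrac1\pi\arcsin\rho,\qquad \kappa_1(\rho)=\tfrac1\pi+\int_0^\rho\kappa_0 .
$$
Write $\kappa_1(\rho)=\sum_ja_j\rho^j$ and $\kappa_0(\kappa_1(\rho))=\sum_jb_j\rho^j$. Both sequences are nonnegative and sum to one. For unit $u$, define unit vectors in $\mathcal H=\bigoplus_{j\ge0}(\mathbb R^{d+1})^{\otimes j}$ by
$$
\phi(u)=\bigoplus_j\sqrt{a_j}\,u^{\otimes j},\qquad \psi(u)=\bigoplus_j\sqrt{b_j}\,u^{\otimes j},
$$
and put $\Psi(u)=\psi(u)\otimes I_d$. Since $\kappa_1(\rho)\ge\rho$,
$$
\|\phi(u)-\phi(u')\|\le\|u-u'\|,\qquad \|\psi(u)-\psi(u')\|^2\le\|u-u'\|. \tag{5}
$$
For a bounded operator $A:\mathcal H\to\mathcal H\otimes\mathbb R^d$ and $\bar u=u/\|u\|$, the limit predictor is
$$
f_A^\infty=\|u\|\,\Psi(\bar u)^*A\,\phi(\bar u).
$$

**Lemma A.1 (Finite width).** *Let $\zeta=(h\sigma_N)^5$. With probability at least $1-\zeta$, the following hold at every input.*

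- *$\|\phi_m(u)\|\le2\|u\|$ and $\|\Psi_m(u)\|\le2$.*
- *For each $A$ there is a $W$ of no larger norm or rank with $\|f_W-f_A^\infty\|\le\zeta\|A\|\|u\|$.*
- *For each $W$ there is an $A$ of no larger norm with $\|f_W-f^\infty_A\|\le\zeta\|W\|\|u\|$.*

*Proof.* By homogeneity, take unit inputs. Let $\varepsilon$ be the largest entrywise error, over all pairs $u,u'$, in the two approximations
$$
\phi_m(u)^\top\phi_m(u')\approx\langle\phi(u),\phi(u')\rangle,\qquad \Psi_m(u)^\top\Psi_m(u')\approx\Psi(u)^*\Psi(u').
$$
Given $F$, each entry of the second kernel averages $m$ independent terms $2V_{pb}V_{p'b}$ times two gates. The first kernel combines $(d+1)^2$ averages of the same form, with coefficients bounded by one.

As $u$ varies, the first layer has at most $(m+1)^{d+1}$ gate patterns. For each of them the second layer has at most as many. Symmetrization and the maximal inequality for a finite class bound the expected uniform deviation of each average by $C\sqrt{d\log m/m}$. The conditional mean of the second kernel is $\kappa_0(\cos\angle(\phi_m(u),\phi_m(u')))I_d$, and $\kappa_0$ is $\frac12$-Hölder. Hence
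$$
\mathbb E\varepsilon\le Cd^2(d\log m/m)^{1/4}.
$$

Take an $r$-net of the sphere with $J\le(3/r)^{d+1}$ points. Let $X$ and $X_m$ concatenate the values of $\Psi$ and $\Psi_m$ on the net, with polar decompositions $X=OG^{1/2}$ and $X_m=O_mG_m^{1/2}$. Then
$$
\|G^{1/2}-G_m^{1/2}\|\le\|G-G_m\|^{1/2}\le\sqrt{Jd\varepsilon}.
$$
For the contraction $U'=O_mO^*$, this bounds both $\|U'X-X_m\|$ and $\|U'^*X_m-X\|$. By (5), moving to the nearest net point changes either feature map by at most $\sqrt{r+4d\varepsilon}$. The same construction gives a contraction $U$ for $\phi$.

Choose $r=c\zeta^2$. By (4) and Markov's inequality, with probability at least $1-\zeta$, the four differences
$$
U\phi-\phi_m,\quad U^*\phi_m-\phi,\quad U'\Psi-\Psi_m,\quad U'^*\Psi_m-\Psi
$$
have norm at most $\zeta/3$ on the sphere. Take $W=U'AU^*$ in one direction and $A=U'^*WU$ in the other. ∎

This event does not depend on the data. We work on it from now on.

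**Lemma A.2 (Weight of high tensor powers).** *For every integer $K\ge1$, we have $\sum_{j\ge K}\sqrt{a_jb_j}\ge c/K$.*

*Proof.* The coefficient $\gamma_r$ of $\rho^r$ in $\kappa_0$ is at least $cr^{-3/2}$ for odd $r$. Integration gives $a_j\ge cj^{-5/2}$ for even $j\ge2$.

The function $\kappa_1$ is the generating function of a nonnegative integer variable with mean $\kappa_0(1)=1$. It has mass $1/\pi$ at zero and $1/2$ at one. If $S_r$ is a sum of $r$ independent copies, then $b_j=\sum_r\gamma_r\Pr(S_r=j)$.

The renewal theorem states that the expected number of visits to $j$ by a walk with nonnegative aperiodic integer increments tends to the inverse mean increment. Applied to $S_1,S_3,\dots$, it gives $\sum_{r\text{ odd}}\Pr(S_r=j)\to1/2$. For $r>4j$,
$$
\Pr(S_r=j)\le\Pr(\mathrm{Bin}(r,\tfrac12)\le r/4)\le e^{-r/8},
$$
so those terms are negligible. Hence $b_j\ge cj^{-3/2}$ for large $j$. Summing $cj^{-2}$ over large even $j\ge K$ proves the claim. ∎

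**Lemma A.3 (Lipschitz functions are cheap).** *Let $g$ map Hermitian $(d+1)\times(d+1)$ matrices to $\mathbb R^d$. Suppose $\|g\|\le B$ and $g$ is $\Gamma$-Lipschitz for the Frobenius norm. For every integer $K\ge1$ there is an $A$ with $\|A\|\le CBK$ such that, at every unit input $u$,*
$$
\|f_A^\infty\|\le B,\qquad \|f_A^\infty-g(uu^\top)\|\le\Gamma\sqrt{2d/K}.
$$

*Proof.* Let $v$ be uniform on the unit sphere of $\mathbb C^{d+1}$, and let $D_j=\binom{j+d}{d}$. The operator $D_j\mathbb E(vv^*)^{\otimes j}$ is the orthogonal projection onto symmetric tensors (Harrow, 2013). Define
$$
T_j=D_j\,\mathbb E\big[(vv^*)^{\otimes j}\otimes g(vv^*)\big].
$$
For tensors $\xi$ and $\xi'=(\xi'_1,\dots,\xi'_d)$, two applications of Cauchy–Schwarz give
$$
|\langle\xi',T_j\xi\rangle|\le B\,D_j\,\mathbb E\Big[|\langle v^{\otimes j},\xi\rangle|\Big(\sum_p|\langle v^{\otimes j},\xi_p'\rangle|^2\Big)^{1/2}\Big]\le B\|\xi\|\|\xi'\|.
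$$
Thus $T_j$ and its entrywise real part have norm at most $B$.

Contracting either operator with $u^{\otimes j}$ on both sides gives the mean of $g(vv^*)$ under the probability density $D_j|\langle u,v\rangle|^{2j}$. Under this density,
$$
\mathbb E\|vv^*-uu^\top\|_F^2=2\Big(1-\frac{D_j}{D_{j+1}}\Big)=\frac{2d}{j+d+1}.
$$
Set
$$
A=\Big(\sum_{j\ge K}\sqrt{a_jb_j}\Big)^{-1}\bigoplus_{j\ge K}\operatorname{Re}T_j .
$$
Then $f_A^\infty$ is a convex combination of these means, which proves both pointwise bounds. The norm of a direct sum is the supremum of the norms, so Lemma A.2 gives $\|A\|\le CBK$. ∎

## B Proofs of the copying bounds

Let $z_\sigma^\star(y)=\mathbb E[Z\mid X+\sigma Z=y]$ be the optimal noise predictor. For data in the unit ball, $\mathbb E\|u\|^4\le C$. By (4), $hd\log(1/h)\le1/4$.

**Lemma B.1 (A comparator for every training set).** *If $\widehat P$ is supported in the unit ball, then for every $\sigma>0$ there is an $A$ with*
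$$
\|A\|\le Ch^{-4}(\varsigma/\sigma)^2,\qquad \|f_A^\infty-z^\star_\sigma\|^2_{L^2(\widehat P_\sigma)}\le Chd .
$$

*Proof.* Put $\Lambda=9d\log(1/h)\le9/h$ and
$$
\mathcal G=\{y:\ \mathbb E[e^{\|Z\|^2/4}\mid y]\le e^\Lambda\}.
$$
Since $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, Markov's inequality gives $\widehat P_\sigma(\mathcal G^c)\le h^8$. On $\mathcal G$, Jensen's inequality gives $\mathbb E[\|Z\|^2\mid y]\le4\Lambda$. Consequently $\|z_\sigma^\star\|\le2\sqrt\Lambda$, $\|y\|\le1+2\sigma\sqrt\Lambda$ and $\|u\|^2\le C\log(1/h)$ there.

Fix $y\in\mathcal G$ and $\|w\|\le1$, and put $z=(y-X)/\sigma$. The posterior at $y+\sigma w$ is the posterior at $y$ reweighted by $e^{-\langle z,w\rangle}$. The normalizing constant is at least $e^{-2\sqrt\Lambda}$. Since $\|z\|\le\|z\|^2/8+2$, the reweighted law satisfies
$$
\mathbb Ee^{\|z\|^2/8}\le e^{\Lambda+2+2\sqrt\Lambda},\qquad\text{hence}\qquad \mathbb E\|z\|^2\le C\Lambda .
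$$
Therefore $\nabla z_\sigma^\star=(I-\operatorname{Cov}z)/\sigma$ has norm at most $C\Lambda/\sigma$ within distance $\sigma$ of $\mathcal G$. For pairs of points of $\mathcal G$ farther apart than $\sigma$, use boundedness. It follows that $z^\star_\sigma$, and also $z^\star_\sigma/\|u\|$, is $C\Lambda/\sigma$-Lipschitz on $\mathcal G$.

The coordinates of $u\wedge u'$ include those of $(y-y')/\varsigma$, so
$$
\|y-y'\|\le\varsigma\,\|u\|\|u'\|\,\|\bar u\bar u^\top-\bar u'\bar u'^\top\|_F .
$$
Thus $g(\bar u\bar u^\top)=z_\sigma^\star(y)/\|u\|$, defined for $y\in\mathcal G$, is $\Gamma$-Lipschitz with $\Gamma=C\Lambda\log(1/h)\,\varsigma/\sigma$. Kirszbraun's theorem extends $g$ to all Hermitian matrices with the same constant. Projecting the values onto a ball keeps the bound $B=2\sqrt\Lambda$.

Apply Lemma A.3 with $K=\lceil\Gamma^2/h\rceil$. Then
$$
\|A\|\le Ch^{-7/2}\log^2(1/h)(\varsigma/\sigma)^2\le Ch^{-4}(\varsigma/\sigma)^2 .
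$$
On $\mathcal G$, the squared error is at most $2hd\|u\|^2$. Off $\mathcal G$ it is at most $(B\|u\|+\|z^\star_\sigma\|)^2$, which contributes at most $C\Lambda h^4$ by Cauchy–Schwarz. ∎

**Lemma B.2 (Sampling).** *Let $P$ satisfy $\mathbb E\|X\|^2\le1$, and let $z^\star_\sigma$ be its optimal predictors. If $\|f_j-z^\star_{\sigma_j}\|^2_{L^2(P_{\sigma_j})}\le C_1hd$ for all $j<k$, then*
$$
\mathrm{TV}(\operatorname{law}Y_k,P_{\sigma_k})\le C\sqrt{1+C_1}\,\delta .
$$

*Proof.* Let $\xi_\lambda=\lambda X+B_\lambda$, where $B_\lambda$ is Brownian motion. In its own filtration, $\xi$ has drift $\mu_\lambda=\mathbb E[X\mid\xi_\lambda]$. This drift is a martingale, and $v(\lambda)=\mathbb E\|X-\mu_\lambda\|^2\le d/\lambda$.

Put $\lambda_j=\sigma_j^{-2}$ and $v_j=v(\lambda_j)$. By (3), $\lambda_jY_j$ follows the same diffusion with its drift frozen at $Y_j-\sigma_j\operatorname{clip}f_j(Y_j)$ on $[\lambda_j,\lambda_{j+1}]$. The initial divergence is at most $h/2$. Girsanov's theorem and orthogonality of martingale increments give
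$$
\mathrm{KL}(P_{\sigma_k}\|\operatorname{law}Y_k)\le\frac h2+\frac12\sum_{j<k}(\lambda_{j+1}-\lambda_j)\Big[v_j-v_{j+1}+\sigma_j^2\|\operatorname{clip}f_j-z^\star_{\sigma_j}\|_{L^2}^2\Big].
$$
Here $\lambda_{j+1}-\lambda_j=h\lambda_{j+1}\le2h\lambda_j$. Summation by parts gives $\sum_{j<k}\lambda_j(v_j-v_{j+1})\le d(1+\ell)$.

Clipping is a contraction. Since $h^{-1/2}\ge2\sqrt d$, Jensen's inequality and Gaussian concentration give
$$
\|\operatorname{clip}z^\star-z^\star\|_{L^2}^2\le\mathbb E(\|Z\|-h^{-1/2})_+^2\le16h .
$$
The divergence is therefore at most $C(1+C_1)hd\ell$. Pinsker's inequality finishes the proof. ∎

We also use $\sum_{j\ge k}h\sigma_j\le2\sigma_k$ and $\sum_{j\ge k}h\sigma_{j+1}^2\le\sigma_k^2$. For any predictors and each $j\ge k$, they imply
$$
\|Y_j-Y_k\|\le2\sigma_k/\sqrt h+\sigma_k\|Z'\|, \tag{6}
$$
where $Z'$ is a standard Gaussian independent of $Y_k$.

**Proof of Theorem 1.** At every level $j<k$ we have $\varsigma/\sigma_j\le2/\sigma_k$. Lemmas A.1 and B.1 supply a matrix $W^\star$ with
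$$
\|W^\star\|\le R:=Ch^{-4}\sigma_k^{-2},\qquad \|f_{W^\star}-z^\star\|_{L^2}^2\le Chd,
$$
where we used $\zeta R\le Ch$.

Let $E_t=L(W_t)-L(W^\star)$. Convexity, the bound $\|W_t\|\le t$ and (2) give
$$
E_t\le(t+R)\|\nabla L(W_t)\|_*=-(t+R)\dot E_t .
$$
So $(t+R)E_t$ is nonincreasing. Since $E_0\le d/2$, we get $E_t\le dR/(2t)$. The loss equals $\frac12\|f_W-z^\star\|_{L^2}^2$ plus a constant. For $t\ge R/h$, the squared error is therefore at most $Chd$, and Lemma B.2 proves (a).

For (b), take the first $k$ with $\sigma_k\le\sqrt h\,\Delta/20$. Then $\sqrt h\,\Delta/40\le\sigma_k\le d^{-1/2}$. By (a), we can couple $Y_k$ with $x_I+\sigma_kZ$, where $I$ is uniform, so that they agree with probability at least $1-C\delta$. Also $\Pr(\|Z\|>h^{-1/2})\le hd\le\delta$. By (6), with probability at least $1-C\delta$,
$$
\|Y_N-x_I\|\le4\sigma_k/\sqrt h\le\Delta/5 .
$$
If $x_I$ is isolated, then $d_1\le\Delta/5$ and $d_2\ge4\Delta/5$, so the output is flagged.

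The sampling argument uses only an upper bound on the losses, which proves (c). ∎

**Proof of Proposition 3.** Use the comparators from part (b), for which $R=Ch^{-5}\Delta^{-2}$. Set
$$
T=Rh^{-1/c_0},\qquad S=\Big\lceil \frac{T^2}{(1-\beta)h}\Big\rceil,\qquad \eta=\frac TS,\qquad \tau=(T/\alpha)^{2/3}.
$$
All iterates have norm at most $T$. Let $\Psi^W$ denote $\Psi_m$ with the gates of $f^\alpha_W$.

For $\|W\|\le T$, at most $m\tau$ preactivations move by more than $\tau\|\phi_m\|$. Let $p(u)$ be the fraction that start within $\tau\|\phi_m\|$ of zero, with $p=0$ if $\phi_m=0$. Its mean over $W^0$ is at most $\tau$. By Markov's inequality, outside an event of probability $2h$, we have $\mathbb E_yp\le N\tau/h$ at every level, and the columns of $V$ satisfy $\frac1m\sum_b\|V_b\|^4\le3d^2/h$.

At most $m(p+\tau)$ gates change. Cauchy–Schwarz and $N\le h^{-2}$ now give
$$
\mathbb E_y\sup_{\|W\|\le T}\|u\|^2\|\Psi^W-\Psi_m\|^2\le Ch^{-3}\sqrt\tau=:\omega^2 .
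$$
The assumption on $\alpha$ ensures $\omega T^2\le h$. Since $f_W^\alpha=\int_0^1(\Psi^{aW})^\top W\phi_m\,da$, we have $\|f^\alpha_W-f_W\|_{L^2}\le C\omega T$. The backpropagated gradient $\mathbb E[\Psi^W(f_W^\alpha-Z)\phi_m^\top]$ is likewise within $C\omega T$ of $\nabla L(W)$ in nuclear norm.

The map $\nabla L$ is $C$-Lipschitz from spectral to nuclear norm. After rescaling, $M_s$ is a convex combination of past gradients with mean lag at most $1/(1-\beta)$. Hence
$$
\|M_s-\nabla L(W_s)\|_*\le C\eta/(1-\beta)+C\omega T\le Ch/T .
$$
With $E_s=(L(W_s)-L(W^\star))_+$, smoothness and convexity yield
$$
E_{s+1}\le\Big(1-\frac{c_0\eta}{s\eta+R}\Big)E_s+\frac{C\eta h}{T}.
$$
Thus $E_S\le\frac d2(R/T)^{c_0}+Ch\le Chd$. The nonlinear predictors also have squared error at most $Chd$, and the proof of Theorem 1(b) applies. ∎

## C Proof of the sharp clock

**Lemma C.1 (Unresolved noise remains in the output).** *Let $k<N$ and $\sigma_k\le\sqrt h$. Given $Y_k=y$, let $\widetilde Y$ follow (3) with every predictor evaluated at $y$. Then $\widetilde Y_N$ is an isotropic Gaussian with variance at least $h\sigma_k^2/2$ per coordinate, and the conditional laws satisfy*
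$$
\mathrm{KL}(\widetilde Y_N\|Y_N)\le h\sum_{j\ge k}\mathbb E\min\{\|f_j(\widetilde Y_j)-f_j(y)\|^2,\ 4/h\}. \tag{7}
$$
*If all trained matrices have norm at most $t$, then $Q_t$ is within total variation $Cth^{-2}\sqrt{\sigma_k}$ of a mixture of such Gaussians.*

*Proof.* The frozen drifts are deterministic, and (7) is the chain rule for Gaussian transitions. By (5) and Lemma A.1,
$$
\|f_j(y')-f_j(y)\|\le Ct\big[(1+\|y\|)(\|y'-y\|^{1/2}+\zeta)+\|y'-y\|\big].
$$
Equation (6) gives $\mathbb E\|\widetilde Y_j-y\|^2\le9\sigma_k^2/h$ and $\mathbb E\|Y_k\|^2\le Ch^{-2}$. The average of (7) over $y$ is therefore at most $C\ell t^2h^{-5/2}\sigma_k\le Ct^2h^{-4}\sigma_k$. Apply Pinsker's inequality. ∎

In the rest of this appendix, constants may depend on $d$ and on the data density.

**Lemma C.2 (Blurred outputs are rarely flagged).** *Suppose every training point has another within distance $r$. An isotropic Gaussian with any mean and variance $v\ge r^2$ is flagged with probability at most $2^{-d}(1+Cr/\sqrt v)$.*

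*Proof.* Let $y$ be flagged, with nearest training point $x_i$. Then $3d_1<d_2\le d_1+r$, so $d_1<r$. The point $2y-x_i$ is at distance $2d_1$ from $x_i$ and farther than $2d_1$ from every other training point. Hence $y\mapsto2y-x_i$ is injective on the flagged set. It has Jacobian $2^d$ and moves points by less than $r$. For the Gaussian density $p$, the flagged mass is thus at most
$$
2^{-d}\int\sup_{B(y,r)}p\;dy\le2^{-d}(1+Cr/\sqrt v).\qquad∎
$$

Partition the data cube into cells $\mathsf c$ of small side $s$. Let $\mathsf c^*$ be the concentric cube of side $3s$, and let $\operatorname{avg}$ denote the average over cells.

**Lemma C.3 (Local structure of the spectral ball).** *Let $d\ge4$, $\varsigma\in[1,2]$ and $\|A\|\le t$. On each $\mathsf c^*$, any coordinate of $f_A^\infty$ equals an affine function plus a remainder $r_{\mathsf c}$ satisfying*
$$
|r_{\mathsf c}|\le M_{\mathsf c},\qquad |r_{\mathsf c}(y)-r_{\mathsf c}(y')|\le M_{\mathsf c}(\|y-y'\|/s)^{1/4},
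$$
*where $(\operatorname{avg}M_{\mathsf c}^2)^{1/2}\le Cts^2\log(1/s)$.*

*Proof.* We use two published estimates for spherical harmonics of degree $l$ on $S^d$ (Bach, 2017; Bietti and Bach, 2021). The eigenvalues of $\kappa_1$ are $O(l^{-d-3})$. Those of the three-layer tangent kernel
$$
\Theta=(\rho\kappa_0+\kappa_1)\cdot(\kappa_0\circ\kappa_1)+\kappa_1\circ\kappa_1
$$
are $O(l^{-d-1})$. Because $\pi\Theta-\kappa_0\circ\kappa_1$ has nonnegative Taylor coefficients, the eigenvalues of $\kappa_0\circ\kappa_1$ are also $O(l^{-d-1})$.

Let $\psi_j$ and $\phi_j$ be the parts of the feature maps with harmonic degree in $[2^j-1,2^{j+1}-1)$. Each takes values in a space of dimension at most $C2^{jd}$. The addition formula and the eigenvalue bounds give
$$
\|\psi_j\|^2\le C2^{-j},\quad \Big\|\int\psi_j\psi_j^*\Big\|\le C2^{-j(d+1)},\quad
\|\phi_k\|^2\le C2^{-3k},\quad \Big\|\int\phi_k\phi_k^*\Big\|\le C2^{-k(d+3)}.
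$$

On the sphere, the chosen coordinate is $\sum_{j,k}p_{jk}$, where $p_{jk}=\langle\psi_j,A'\phi_k\rangle$ and $\|A'\|\le t$. Put $\omega=2^{\max(j,k)}$ and $\nu=2^{\min(j,k)}$. Then $p_{jk}$ is a spherical polynomial of degree at most $4\omega$, and
$$
\|p_{jk}\|_\infty\le Ct\,\omega^{-1/2}\nu^{-3/2},\qquad
\|p_{jk}\|_2\le Ct\,\omega^{-1/2}\nu^{-3/2}(\nu/\omega)^{d/2}. \tag{8}
$$
The first bound is immediate. For the second, suppose $k\le j$ and let $\Pi$ project onto the span of $\phi_k$. Then
$$
\|p_{jk}\|_2^2\le\sup\|\phi_k\|^2\int\|\Pi A'^*\psi_j\|^2\le Ct^2\,2^{-3k}\,2^{kd}\,2^{-j(d+1)}.
$$
The case $j\le k$ follows by exchanging the two feature maps.

Write $|||G|||=(\operatorname{avg}\sup_{\mathsf c^*}|G|^2)^{1/2}$. View a spherical polynomial $p$ of degree at most $4\omega$ as the function $y\mapsto\|u\|p(\bar u)$. For $i\le2$,
$$
|||\nabla^ip|||\le C\omega^i\min\{\|p\|_\infty,\ (1+\omega s)^{d/2}\|p\|_2\}. \tag{9}
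$$
The first bound is Bernstein's inequality. For the second, apply the scaled Sobolev embedding on cubes of side $\min(s,1/\omega)$, sum over those cubes, and use $\|p\|_{H^a}\le C_a\omega^a\|p\|_2$.

Let $p_\omega$ collect the terms with a given $\omega$. Combining (8) and (9), and summing over dyadic $\nu$ with $d>3$, gives
$$
|||\nabla^ip_\omega|||\le Ct\,\omega^{i-1/2}\sum_\nu\nu^{-3/2}\min\{1,(\nu(s+1/\omega))^{d/2}\}\le Ct\,\omega^{i-1/2}(s+1/\omega)^{3/2}.
$$
For each of the $O(\log(1/s))$ values $\omega\le1/s$, this yields $|||\nabla^2p_\omega|||\le Ct$. Subtracting the first-order Taylor polynomial at each cell center leaves a remainder of the required form.

For $\omega>1/s$, interpolate between $i=0$ and $i=1$. In root mean square over cells, the supremum and the scaled $\frac14$-Hölder constant are both at most $Cts^2(\omega s)^{-1/4}$. These bounds are summable over dyadic $\omega$. ∎

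**Proof of Theorem 2.** Here $\delta=o(1)$. For the upper bound on the clock, take $\Delta=n^{-1/d}/\log n$. The expected fraction of points with a neighbor within $\Delta$ is $O(\log^{-d}n)$, and $T_\Delta=n^{2/d+o(1)}$. Theorem 1(b) applies.

For the lower bound, assume $\epsilon<1/d$. Put $\rho=n^{-1/d+\epsilon/4}$, and let $k$ be the first level with $\sigma_k\le\rho$. By Chernoff and union bounds, the following hold with probability tending to one:

- Every training point has a neighbor within $n^{-1/d}\log n$.
- In every regular partition of the cube with side $s\ge\rho/3$, each cell contains between $cns^d$ and $Cns^d$ points.

Since $\sqrt h\,\sigma_k\gg n^{-1/d}\log n$, Lemma C.2 reduces the claim to showing that $Q_t$ is within $o(1)$ of the Gaussian mixture in Lemma C.1. For $t\le\rho^{-1/3}$, that lemma gives this directly. It remains to treat $\rho^{-1/3}\le t\le n^{2/d-\epsilon}$.

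*The sampler is spread over cells.* Let $k_0$ be the last level satisfying the time condition of Theorem 1(a). Then $\sigma_{k_0}\asymp h^{-5/2}t^{-1/2}=o(1)$. Choose a partition with side $s\asymp\sigma_{k_0}/h$, so that
$$
ts^2=n^{o(1)},\qquad \rho/s\le n^{-\epsilon/4},\qquad k_0<k .
$$
By Theorem 1(a) and (6), we can couple $Y_k$ to lie within $s/2$ of a uniformly chosen training point with probability $1-o(1)$.

*The remaining predictors vary slowly on most cells.* Fix $j\ge k$. Up to an error $Ct\zeta$ on the enlarged cells, $f_j$ equals a limit predictor with $\|A\|\le t$. Apply Lemma C.3 to each coordinate, obtaining affine parts $a_{\mathsf c}$ with $\operatorname{avg}M_{\mathsf c}^2\le n^{o(1)}$.

The training loss has not increased, so $\|f_j\|^2_{L^2(\widehat P_{\sigma_j})}\le4d$. Divide $\mathsf c$ into $3^d$ subcubes. Choose the corner subcube according to the signs of $\nabla a_{\mathsf c}$ and of the value at the center. On its $s/10$-neighborhood, $|a_{\mathsf c}|\ge s\|\nabla a_{\mathsf c}\|/15$.

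That subcube contains at least $cns^d$ training points. Noise of level $\sigma_j$ keeps each of them in the neighborhood with probability at least $1/2$. Therefore
$$
\operatorname{avg}\,s^2\|\nabla a_{\mathsf c}\|^2\le C(1+\operatorname{avg}M_{\mathsf c}^2)\le n^{o(1)} .
$$
Combining the affine parts and remainders gives numbers $H_{j,\mathsf c}$ with $\operatorname{avg}H_{j,\mathsf c}^2\le n^{o(1)}$ and
$$
\|f_j(y)-f_j(y')\|\le H_{j,\mathsf c}(\|y-y'\|/s)^{1/4}+Ct\zeta\qquad(y,y'\in\mathsf c^*).
$$

*The last steps blur the output.* Call a cell good if $h\sum_{j\ge k}H_{j,\mathsf c}^2\le n^{\epsilon/16}$. Since $Nh=O(\log n)$, all but an $o(1)$ fraction of the cells are good, and the others contain $o(n)$ points. So $Y_k$ lies within $s/2$ of a good cell with probability $1-o(1)$.

Start the frozen chain at such a point. By (6), at any given step it lies outside $\mathsf c^*$ with probability at most $C\rho^2/(hs^2)$. The right side of (7) is therefore at most
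$$
n^{o(1)}\big[n^{\epsilon/16}(\rho/s)^{1/2}+t^2\zeta^2+(\rho/s)^2\big]=o(1).
$$
All estimates are uniform in $t$ and in the polar flow. Pinsker's inequality completes the proof. ∎

## D Proof of the sample separation

**Proof of Theorem 4.** Here $\delta^2=O(\log d/d)$. For small enough $c$, chi-square tail bounds and a union bound show that, with probability tending to one:

- the training points lie in the unit ball and are $\frac12$-separated;
- a fresh sample from $P_{\sigma_N}$ has all its distances to the training set in $[\frac12,1]$ with probability $1-o(1)$.

In particular, $P_{\sigma_N}$ gives the flagged set mass $o(1)$.

*Polar flow.* For $t\ge T_{1/2}=Cd^{12}$, Theorem 1(b) gives $\mathrm{copy}(t)=1-o(1)$. The flagged set then separates $Q_t$ from $P_{\sigma_N}$.

For $t\le T_{1/2}$, apply Lemma C.1 at a level with $\sigma_k\asymp d^{-34}$. It places $Q_t$ within $O(1/d)$ of a mixture of Gaussians with standard deviation at least $cd^{-35}$. The slab $\{|y_d|\le d^{-37}\}$ has mass $O(d^{-2})$ under this mixture and mass $1-o(1)$ under $P_{\sigma_N}$. This proves (a).

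*Gradient flow.* Let $\Sigma$ be the covariance of $P$. The population predictor $\sigma(\Sigma+\sigma^2I)^{-1}y$ is linear in $u$, with norm at most $2/\sigma_N$. Since $a_1,b_0>0$, it equals $f_A^\infty$ for an operator that maps degree one to degree zero. This operator has rank at most $d$ and norm at most $C/\sigma_N$. Lemma A.1 gives a $W^\star$ with $\|W^\star\|_F^2\le Cd^{81}$ and population $L^2$ error at most $Ch$.

Let $\overline W_t$ be gradient flow from zero on the population loss $\overline L$. The standard convexity and energy estimates give
$$
\overline L(\overline W_t)-\overline L(W^\star)\le\frac{\|W^\star\|_F^2}{2t},\qquad \|\overline W_t\|_F^2\le\frac{td}2 .
$$
For $t\ge d^{82}$, its squared population error is thus at most $C/d=Chd$.

Put $T=n^{1/4}$. Monotonicity of the empirical gradient implies
$$
\sup_{t\le T}\|W_t-\overline W_t\|_F\le\int_0^T\|\nabla L(\overline W_t)-\nabla\overline L(\overline W_t)\|_F\,dt .
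$$
Given the initialization, the gradient difference averages $n$ independent centered terms. Each has second moment at most $C(d+\|\overline W_t\|_F^2)\le CdT$. Hence
$$
\mathbb E\sup_{t\le T}\|W_t-\overline W_t\|_F^2\le CdT^3/n\le Cd^{-81}.
$$

There are $N=O(d^2\log d)$ levels. By Markov's inequality, with probability tending to one, every level has squared population error at most $Chd$ throughout $[d^{82},T]$. Lemma B.2 applied to $P$ gives $\mathrm{TV}(Q_t,P_{\sigma_N})\le C\delta=o(1)$. The flagged set has $P_{\sigma_N}$-mass $o(1)$, so $\mathrm{copy}(t)=o(1)$ as well. ∎
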